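# A Short Proof that Optimal Transport Flow Matching Recovers Dynamic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport conditional flow matching (OT-CFM) regresses a vector field on the velocities of straight paths, whose endpoints are drawn from an optimal plan and whose positions are blurred by Gaussian noise of size $\sigma$. Tong et al. (2024) showed that the resulting field solves the dynamic optimal transport problem as $\sigma\to0$. Their proof uses Brenier's theorem and assumes compact supports, bounded densities and an almost everywhere continuous Monge map. We obtain the limit from one exchange of endpoints and one application of Jensen's inequality. The argument needs only finite second moments. It gives convergence, with an explicit error bound, at every interior time of every transport path. No theorem of optimal transport is used without proof.

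## 1 Introduction

Flow matching trains a continuous normalizing flow by regression on simple conditional vector fields (Lipman et al., 2023; Liu, 2022; Albergo & Vanden-Eijnden, 2023). In OT-CFM, the condition is a source–target pair drawn from an optimal transport (OT) plan. The main theoretical result of Tong et al. (2024), announced in their abstract and stated as their Proposition 3.4, is that this choice recovers dynamic OT when the noise vanishes.

Their proof first constructs the limiting field. It takes a convex potential from Brenier's theorem (Brenier, 1991), inverts the interpolating map, and checks that the resulting velocity is almost everywhere continuous. It then rewrites the noisy field as a quotient of two convolutions and takes the limit of each. This step needs the denominator to have a finite positive limit, and so it needs densities.

The **first simplification** made here is to leave the quotient intact. It is a weighted average of velocities, and optimality of the plan bounds an exponential of each squared velocity error by the reciprocal of its weight. The weights then cancel in Jensen's inequality. The **second simplification** is that the limiting field need not be constructed at all. We define it as the limit, and its energy can be read off directly.

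This paper provides:

1. A proof of the OT-CFM limit in four short steps, with no convex potential, transport map or differentiation theorem (Theorem 3.1, §A.1).
2. A stronger statement, valid for all marginals with finite second moments and all optimal plans. This includes empirical distributions and plans that split mass.
3. As a by-product, a bound of optimal order on the variance of the regression target (Proposition 3.2).

## 2 Background: Optimal transport and flow matching

Let $q_0,q_1$ be probability measures on $\mathbb R^d$ with finite second moments. We write $g_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ and $B(x,r)$ for an open ball.

### 2.1 Static and dynamic optimal transport

The static problem is
$$
W_2^2(q_0,q_1)=\inf\left\{\mathbb E\|Y_1-Y_0\|^2:\ Y_0\sim q_0,\ Y_1\sim q_1\right\}.
$$
An *optimal plan* is a joint law that attains the infimum.

The dynamic problem is to minimize the energy
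$$
\mathcal A(\rho,w)=\int_0^1\!\!\int\|w_t\|^2\,d\rho_t\,dt \tag{1}
$$
over *admissible pairs*. Such a pair consists of a weakly continuous path of probability measures $\rho_t$ from $q_0$ to $q_1$ and a Borel field $w$ of finite energy, which together satisfy the continuity equation
$$
\int\varphi\,d\rho_t-\int\varphi\,d\rho_0=\int_0^t\!\!\int\langle\nabla\varphi,w_s\rangle\,d\rho_s\,ds
\qquad(\varphi\in C_c^\infty(\mathbb R^d),\ t\in[0,1]). \tag{2}
$$

We use one half of the formula of Benamou & Brenier (2000).

**Lemma 2.1.** *Every admissible pair satisfies $\mathcal A(\rho,w)\ge W_2^2(q_0,q_1)$.*

When $\rho_t$ is the law of a solution of $\dot Y_t=w_t(Y_t)$, this is just the inequality $\|Y_1-Y_0\|^2\le\int_0^1\|\dot Y_t\|^2dt$. Tong et al. take the full formula, and the description of its minimizer, as known. To keep the paper self-contained, we prove the lemma for all weak solutions in §A.2.

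### 2.2 The OT-CFM path and field

Fix an optimal plan $\pi$ with support $S$, and let $(X_0,X_1)\sim\pi$. Put
$$
X_t=(1-t)X_0+tX_1,\qquad V=X_1-X_0,\qquad p_t=\operatorname{Law}(X_t).
$$
For a fixed pair $(x_0,x_1)$, define $x_t$ and $v$ in the same way.

OT-CFM mixes the conditional paths $\mathcal N(x_t,\sigma^2I)$ and the conditional fields $v$ over $\pi$. Its marginal path and marginal field are therefore
$$
p_t^\sigma(x)=\mathbb E[g_\sigma(x-X_t)],
\qquad
u_t^\sigma(x)=\frac{\mathbb E[V\,g_\sigma(x-X_t)]}{\mathbb E[g_\sigma(x-X_t)]}. \tag{3}
$$
Define $u_t(x)=\lim_{\sigma\to0}u_t^\sigma(x)$ where this limit exists, and $u_t(x)=0$ elsewhere. By dominated convergence, $u_t^\sigma(x)$ is continuous in $(\sigma,t,x)$ for $\sigma>0$, so $u$ is Borel.

## 3 The small-noise limit: Dynamic OT from Jensen's inequality

### 3.1 The main theorem

Write $m_t=\min(t,1-t)$.

**Theorem 3.1.** *Let $q_0,q_1$ have finite second moments, and let $\pi$ be any optimal plan.*

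*(i) The pair $(p^\sigma,u^\sigma)$ satisfies the continuity equation, with $p_0^\sigma=q_0*g_\sigma$ and $p_1^\sigma=q_1*g_\sigma$. Moreover, $W_2(p_t^\sigma,p_t)\le\sigma\sqrt d$ for all $t\in[0,1]$.*

*(ii) For every $(x_0,x_1)\in S$, $t\in(0,1)$ and $r,\sigma>0$,*
$$
m_t^2\,\big\|u_t^\sigma(x_t)-(x_1-x_0)\big\|^2\ \le\ r^2+2\sigma^2\log\frac1{p_t(B(x_t,r))}. \tag{4}
$$
*Consequently, $u_t^\sigma(x_t)\to x_1-x_0$ as $\sigma\to0$.*

*(iii) The limit $(p,u)$ is admissible and minimizes the energy (1). Its energy is $W_2^2(q_0,q_1)$.*

The proofs are collected in Appendix A.

**Connection to the original statement.** Tong et al. assume that $q_0,q_1$ are compactly supported, that all $p_t$ have bounded densities, and that the Monge map $T$ inducing $\pi$ is almost everywhere continuous. They obtain the boundary values in (i). They also prove that, for almost every $t$, the field $u_t^\sigma$ converges $p_t$-almost everywhere to the minimizing field given by
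$$
u_t\big((1-t)x+tT(x)\big)=T(x)-x.
$$
Since $(x,T(x))\in S$ for $q_0$-almost every $x$, this is a special case of (ii) and (iii). The times $t=0,1$ do not enter their formal statement, but Proposition B.1 covers them too. Table 1 compares the two arguments.

**Table 1.** What each proof uses.

| | Tong et al. (2024) | This paper |
|---|---|---|
| Hypotheses | Compact supports, bounded densities, a.e. continuous map | Finite second moments |
| Structure of $\pi$ | Brenier's theorem | One exchange of endpoints |
| Limiting field | Built by inverting the interpolating map | Defined as the limit |
| Passage $\sigma\to0$ | Change of variables and two convolution limits | Jensen's inequality |
| Minimality | Cited description of the minimizer | Energy identity and Lemma 2.1 |
| Convergence | Almost everywhere | On every path, with bound (4) |

### 3.2 Variance of the regression target

Proposition B.2 of Tong et al. states that the variance of the regression target vanishes with $\sigma$ when $\pi$ is induced by a map. The inequality behind Theorem 3.1 gives a rate for every optimal plan.

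**Proposition 3.2.** *Let $Z\sim\mathcal N(0,I)$ be independent of $(X_0,X_1)$. Then*
$$
\int_0^1\mathbb E\|V-u_t^\sigma(X_t+\sigma Z)\|^2\,dt\ \le\ 4\sigma\sqrt d\;W_2(q_0,q_1).
$$
*In this generality the bound is optimal up to the constant factor.*

## 4 Related work

**Flow matching with optimal couplings.** The closest work is Tong et al. (2024), whose argument is the only earlier proof of the limit $\sigma\to0$ that we know. There are several treatments of the noiseless problem. Wald & Steidl (2025) review the curves and fields induced by couplings. Fukumizu et al. (2026) express the noiseless field through the proximal map of a convex potential, allowing singular targets. Du et al. (2026) obtain a static–dynamic equivalence from conditional expectation and the superposition principle. Adding a differentiation theorem for measures to such results would give almost everywhere convergence as $\sigma\to0$. Our proof needs none of these tools and has no exceptional set of paths. The large-batch limit is a separate question (Pooladian et al., 2023; Boïté et al., 2026).

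**Geometry of optimal plans.** Monotonicity of the support is classical (see Gangbo & McCann, 1996), and Step 1 is a probabilistic form of the usual exchange argument. Step 2 is the quadratic case of the Monge–Mather shortening estimate (Villani, 2009, Chapter 8). The proof of Lemma 2.1 combines the mollification argument of Ambrosio et al. (2008, Chapter 8) with the flow construction of Moser (1965).

**Gaussian posterior means.** Wan et al. (2025) prove that Gaussian posteriors concentrate for general data distributions, by splitting the posterior integral into two parts. The Jensen device that replaces this splitting in Step 3 is known in empirical Bayes theory, where it bounds the score of a Gaussian mixture in terms of its density (Jiang & Zhang, 2009). Our contribution is the observation that this device and the shortening estimate together give the whole OT-CFM limit.

## 5 Conclusion

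The convergence of the OT-CFM field follows from pairwise monotonicity of the plan and convexity of an exponential. No regularity of the marginals is needed. Like the original result, ours concerns the exact plan and the exact marginal field. It does not bound the errors caused by minibatches or by neural network approximation.

## A Proofs of theorems

### A.1 Proof of Theorem 3.1

**Step 1: Exchange endpoints.** Let $(X_0',X_1')$ be an independent copy of $(X_0,X_1)$, and put $D=\langle X_0-X_0',X_1-X_1'\rangle$. Set $Y=X_1'$ if $D<0$, and $Y=X_1$ otherwise. Interchanging the two copies leaves $D$ unchanged, so $Y\sim q_1$. Optimality of $\pi$ and the same symmetry give
$$
0\le\mathbb E\|Y-X_0\|^2-\mathbb E\|X_1-X_0\|^2
=2\,\mathbb E\big[\langle X_0,X_1-X_1'\rangle\mathbf 1_{D<0}\big]
=\mathbb E\big[D\,\mathbf 1_{D<0}\big].
$$
Thus $D\ge0$ almost surely. By continuity, $D\ge0$ on all of $\operatorname{supp}(\pi\otimes\pi)=S\times S$.

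**Step 2: Expand a square.** For two pairs in $S$, put $a=x_0'-x_0$ and $b=x_1'-x_1$. Using $\langle a,b\rangle\ge0$ twice,
$$
\|x_t'-x_t\|^2=\|(1-t)a+tb\|^2\ \ge\ m_t^2\big(\|a\|^2+\|b\|^2\big)\ \ge\ m_t^2\|b-a\|^2=m_t^2\|v'-v\|^2. \tag{5}
$$

**Step 3: Apply Jensen's inequality.** Fix $(x_0,x_1)\in S$ and $t\in(0,1)$. Define
$$
K=e^{-\|X_t-x_t\|^2/2\sigma^2},\qquad F(y)=e^{m_t^2\|y-v\|^2/2\sigma^2}.
$$
By (3), $u_t^\sigma(x_t)=\mathbb E[KV]/\mathbb E[K]$. By (5), $K\,F(V)\le1$ almost surely. Since $F$ is convex,
$$
F\big(u_t^\sigma(x_t)\big)\ \le\ \frac{\mathbb E[K\,F(V)]}{\mathbb E[K]}\ \le\ \frac1{\mathbb E[K]}\ \le\ \frac{e^{r^2/2\sigma^2}}{p_t(B(x_t,r))}. \tag{6}
$$
Taking logarithms gives (4). The ball has positive mass because $(x_0,x_1)$ lies in the support of $\pi$. Letting $\sigma\to0$ and then $r\to0$ proves (ii).

**Step 4: Read off the rest.** By (ii), almost surely $\dot X_t=V=u_t(X_t)$ for all $t\in(0,1)$. Taking expectations in
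$$
\varphi(X_t)-\varphi(X_0)=\int_0^t\langle\nabla\varphi(X_s),u_s(X_s)\rangle\,ds
$$
gives (2) for $(p,u)$. Also $\mathcal A(p,u)=\mathbb E\|V\|^2=W_2^2(q_0,q_1)$, which is minimal by Lemma 2.1. This proves (iii).

Finally, $p_t^\sigma$ is the density of $X_t+\sigma Z$ for an independent standard Gaussian $Z$. This gives the boundary values and the bound $W_2^2(p_t^\sigma,p_t)\le\mathbb E\|\sigma Z\|^2=d\sigma^2$. Since $\nabla g_\sigma$ is bounded and $V$ is integrable, we may differentiate under the expectation:
$$
\partial_tp_t^\sigma(x)=-\mathbb E\langle\nabla g_\sigma(x-X_t),V\rangle=-\nabla\cdot(p_t^\sigma u_t^\sigma)(x).
$$
This proves (i). ∎

### A.2 Proof of Lemma 2.1

Let $(\rho,w)$ be admissible. For $0<\varepsilon\le1$, put
$$
f_t=\rho_t*g_\varepsilon+\varepsilon,\qquad j_t=(w_t\rho_t)*g_\varepsilon,\qquad b_t=j_t/f_t.
$$
By a cutoff, (2) holds for translates of $g_\varepsilon$. This gives $\partial_tf+\nabla\cdot(fb)=0$.

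Because $f\ge\varepsilon$, the field $b_t$ and its first two spatial derivatives are bounded by $C_\varepsilon\int\|w_t\|\,d\rho_t$, which is integrable in $t$. Hence $b$ has a global flow of diffeomorphisms $\Phi_t$. Liouville's formula gives, for almost every $t$,
$$
\frac d{dt}\big[f_t(\Phi_t)\det\nabla\Phi_t\big]=\big(\partial_tf+\nabla\cdot(fb)\big)(\Phi_t)\,\det\nabla\Phi_t=0.
$$
So $\Phi_t$ pushes the measure $f_0\,dx$ forward to $f_t\,dx$.

Let $Y_0$ have density $q_0*g_\varepsilon\le f_0$. Then $Y_t=\Phi_t(Y_0)$ has density at most $f_t$. Two applications of the Cauchy–Schwarz inequality give
$$
\mathbb E\|Y_1-Y_0\|^2\le\int_0^1\!\!\int\frac{\|j_t\|^2}{f_t}\,dx\,dt\le\int_0^1\!\!\int(\|w_t\|^2\rho_t)*g_\varepsilon\,dx\,dt=\mathcal A(\rho,w).
$$

The laws of $(Y_0,Y_1)$ therefore have uniformly bounded second moments. Along a sequence $\varepsilon\to0$, they converge weakly to a probability measure whose cost is at most $\mathcal A(\rho,w)$ and whose first marginal is $q_0$. Its second marginal $\nu$ satisfies
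$$
\int\varphi\,d\nu\le\lim_{\varepsilon\to0}\int\varphi f_1\,dx=\int\varphi\,dq_1
\qquad(0\le\varphi\in C_c(\mathbb R^d)).
$$
Both measures have mass one, so $\nu=q_1$. The limit is thus a coupling of $q_0$ and $q_1$, and the lemma follows. ∎

### A.3 Proof of Proposition 3.2

Fix $t\in(0,1)$ and let $Y=X_t+\sigma Z$, so that $u_t^\sigma(Y)=\mathbb E[V\mid Y]$. Let $(X_0',X_1')$ be a conditionally independent copy of $(X_0,X_1)$ given $Y$. Both pairs lie in $S$ almost surely, so (5) gives
$$
\mathbb E\|V-u_t^\sigma(Y)\|^2=\tfrac12\mathbb E\|V-V'\|^2
\le\frac{\mathbb E\|X_t-X_t'\|^2}{2m_t^2}
=\frac{\mathbb E\|X_t-\mathbb E[X_t\mid Y]\|^2}{m_t^2}
\le\frac{d\sigma^2}{m_t^2}.
$$
The last inequality compares the conditional mean with the estimator $Y$. The left side is also at most $\mathbb E\|V\|^2=W^2$, where $W=W_2(q_0,q_1)$. Its time integral is therefore at most
$$
2\int_0^\infty\min(W^2,\,d\sigma^2/t^2)\,dt=4\sigma\sqrt d\,W.
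$$

For optimality, take $q_0=\delta_0$ and $q_1=\mathcal N(0,I)$, so that $W=\sqrt d$. The variance at time $t$ is $d\sigma^2/(\sigma^2+t^2)$. Its integral is $d\sigma\arctan(1/\sigma)$, which is at least $\frac34\sigma\sqrt d\,W$ when $\sigma\le1$. ∎

## B Additional theoretical results

Nothing in this appendix is used in the proof of Theorem 3.1.

**Proposition B.1.** *Suppose that $q_0,q_1$ are compactly supported and absolutely continuous. Then $\pi$ is concentrated on the graph of a map. For $\pi$-almost every pair, the convergence $u_t^\sigma(x_t)\to x_1-x_0$ also holds at $t=0$ and $t=1$.*

*Proof.* By symmetry it suffices to treat $t=0$. Call $y$ a *partner* of $x$ if $(x,y)\in S$. Let $N_i$ be the set of points with two partners whose $i$th coordinates differ. It is a countable union of compact sets.

By Step 1, the $i$th coordinates of partners are nondecreasing along any line parallel to the $i$th axis. Distinct points of $N_i$ on such a line thus determine disjoint nonempty open intervals, so there are at most countably many of them. By Fubini's theorem, $N_i$ is Lebesgue null. Hence $q_0$-almost every $x_0$ has exactly one partner $x_1$.

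Fix such a pair and $\eta>0$. Compactness of $S$ and uniqueness of the partner give $L<\infty$ such that $\|V-v\|\le\eta+L\|X_0-x_0\|$ almost surely. With $K$ as in Step 3 at $t=0$, we get
$$
\|u_0^\sigma(x_0)-v\|\le\eta+LR_\sigma,\qquad R_\sigma=\frac{\mathbb E[K\|X_0-x_0\|]}{\mathbb E[K]}.
$$
Jensen's inequality gives $e^{R_\sigma^2/2\sigma^2}\le1/\mathbb E[K]$, so $R_\sigma\to0$ as in (6). Now let $\eta\to0$. ∎

**The general flow matching identities.** For completeness, we recall the standard conditional expectation argument (cf. Liu, 2022) for Theorems 3.1 and 3.2 of Tong et al. Let $z\sim q$ be any condition, and suppose that $u_t(\cdot\mid z)$ generates $p_t(\cdot\mid z)$. Draw $Y_t\sim p_t(\cdot\mid z)$ and put $U_t=u_t(Y_t\mid z)$. By Bayes' rule, the marginal field $\bar u$ satisfies $\bar u_t(Y_t)=\mathbb E[U_t\mid Y_t]$.

If $\int_0^1\mathbb E\|U_t\|\,dt<\infty$, we may average (2) over $z$. Since
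$$
\mathbb E\langle\nabla\varphi(Y_t),U_t\rangle=\mathbb E\langle\nabla\varphi(Y_t),\bar u_t(Y_t)\rangle,
$$
the result is the continuity equation for the marginal path and field. If $U_t$ and the model $v_\theta(t,Y_t)$ are square integrable, orthogonality gives
$$
\mathbb E\|v_\theta(t,Y_t)-U_t\|^2=\mathbb E\|v_\theta(t,Y_t)-\bar u_t(Y_t)\|^2+\mathbb E\|U_t-\bar u_t(Y_t)\|^2.
$$
The conditional and marginal objectives thus differ by a constant independent of $\theta$. For OT-CFM, Proposition 3.2 bounds that constant.
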